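# A Harmonic Law for the Mean Field of Privacy-Aware Client Sampling in Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the FedPCS framework for federated learning (FL), each client repeatedly moves its privacy budget part of the way toward the population average, and the central server influences these moves through time-dependent rewards. This paper asks how far the average can be steered. With $N$ clients and a budget range of unit length, we prove that the supremum of the total distance it travels is exactly

$$\Lambda_N=\sum_{s=1}^{\lfloor N/2\rfloor}\Big(\frac1{2s-1}-\frac1N\Big)=\tfrac12\ln N+O(1).$$

Suitable rewards approach this value in mean-field equilibrium. Within $T$ iterations, the maximal distance is $\frac12\ln\min\{N,T\}+O(1)$. We then use this law to design an online mean-field estimator that is differentially private in each client's entire strategy. Its error is $\mathrm{polylog}(NT)/N$, which is optimal up to logarithmic factors, whereas unrestricted budgets would force an error of order $\sqrt T/N$. Finally, we show that a mean-field equilibrium of FedPCS can be exploited by a constant amount per iteration once $T$ is of order $N$. With the new estimator, the gain from deviating is $O(\log(NT)/\sqrt N)$ per iteration.

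## I. Introduction

Clients in privacy-preserving FL perturb their updates, so the quality of the global model depends on the privacy budgets they choose. In the FedPCS framework of Yuan and Wang [1], the server samples and pays clients in proportion to these budgets. A client cannot set its budget freely. It chooses a *correction factor*, which mixes its current budget with the average budget of all clients.

The average is not visible to clients. FedPCS replaces it by a mean-field term that is computed before training from the clients' parameters. This leaves a basic issue unexamined: *the correction rule itself limits how the average can move*. Individual weights may change arbitrarily, so the average is neither conserved nor monotone. This leads to three questions.

**Key Question 1:** *How far, in total, can rewards drive the average budget up and down?*

**Key Question 2:** *Can the server announce the average during training without exposing any client's behavior?*

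**Key Question 3:** *May a client treat the mean-field term as given over a long horizon?*

Three difficulties arise. (1) Correction factors may equal one, so the dynamics have no contraction rate. (2) Every announcement feeds back into later budgets, and so does its noise. (3) A single client that keeps its budget fixed eventually pulls the exact average to its own value.

Our contributions are as follows.

- *Exact Travel Law:* We determine the maximal travel for every $N$. For each initial profile, and for the worst profile at each horizon, we determine it up to an additive constant.
- *Attainment by Rewards:* We construct mean-field equilibria of the original game whose travel is arbitrarily close to the maximum.
- *Private Online Estimation:* We give a private estimator with nearly optimal error against arbitrary client strategies.
- *Long-Horizon Equilibrium Guarantee:* With this estimator, mean-field equilibria exist and remain approximate Nash equilibria whenever $\log T=o(\sqrt N)$.

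Section II reviews related work, and Section III gives the model. Sections IV, V and VI answer the three questions in turn. Section VII concludes, and the longer proofs appear in the appendices.

## II. Related Work

### A. Mean-Field Incentive Design in FL

After [1], Liu and Wang [2] studied a related Stackelberg game under resource constraints. Zhao and Chen [3] established equilibrium existence in a mean-field privacy game. Sun *et al.* [4] gave an $O(N^{-1/2})$ equilibrium approximation for privacy auctions under Lipschitz assumptions.

We instead study what the correction rule permits the mean field to do. Our upper bounds on travel and on estimation error need no assumption on utilities.

### B. Averaging with Inertia

The correction rule is the complete-graph case of the inertial Hegselmann–Krause system of Chazelle and Wang [5]. Their bound of $N^2/4$ on the sum of *squared* displacements is the closest earlier result we know. As they point out, such a bound does not control the distance travelled. Chazelle's sharp $s$-energy bounds [6] require averaging weights bounded away from zero.

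We bound the distance itself, with the exact constant and no restriction on the weights. Our potential is built from the one-sided deviation functions familiar from Skorokhod embedding [7].

### C. Private Signals in Large Games

Tree aggregation is due to Dwork *et al.* [8] and Chan *et al.* [9]. Dong *et al.* [10] combine it with truncation of each user's contribution, and Feldman and Zrnic [11] account for individual privacy loss adaptively. Rogers and Roth [12] drive best-response dynamics in congestion games with private counters. Kearns *et al.* [13] and Pai *et al.* [14] show that private signals limit strategic influence.

We use all of these ideas. The new ingredient is a logarithmic bound on each client's total movement, valid for arbitrary strategies and with the estimator inside the feedback loop.

## III. System Model and Problem Formulation

### A. The Correction-Factor Game

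There are $N\ge2$ clients and iterations $t=0,\dots,T$. Budgets lie in $[\rho_L,\rho_H]$, where $\rho_L>0$ and $\Delta=\rho_H-\rho_L$. Given the mean-field term $\phi(t)$, client $i$ chooses $\alpha_i^t\in[0,1]$ and updates

$$\rho_i^{t+1}=(1-\alpha_i^t)\phi(t)+\alpha_i^t\rho_i^t. \tag{1}$$

We use the closed interval, as in Definition 3 of [1]. Let $K=\tau N$ be the number of sampled clients, with $1\le K\le N$, and let $P(z)=1-(\max\{1-z,0\})^K$. For rewards $R_t$ and a weight $\varphi_i\in(0,1)$, the utility is

$$U_i=\sum_{t=0}^T P\Big(\frac{\rho_i^t}{N\phi(t)}\Big)\Big(R_t\rho_i^t-\varphi_i(\rho_i^t)^2-(1-\varphi_i)(\alpha_i^t)^2\Big). \tag{2}$$

In the *$N$-client game* of [1], $\phi(t)$ is the actual average budget. In a *mean-field equilibrium*, each client maximizes (2) with the sequence $\phi$ held fixed, and the resulting averages reproduce $\phi$.

### B. Estimators and Their Travel

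We normalize by setting

$$y_i^t=\frac{\rho_i^t-\rho_L}{\Delta},\qquad h_t=\frac{\phi(t)-\rho_L}{\Delta},\qquad m_t=\frac1N\sum_i y_i^t .$$

**Definition 1.** (Trailing Estimator) An estimator starting from $h_{-1}\in[0,1]$ is *trailing* if each $h_t$ lies between $h_{t-1}$ and $m_t$. It is *exact* if $h_{-1}=m_0$ and $h_t=m_t$ for all $t\ge0$. Its *travel* is

$$L_T=\sum_{t=0}^T|h_t-h_{t-1}|.$$

A client's move reduces its distance to the estimator by exactly the length of the move. That distance can increase only when the estimator moves. Hence

$$\sum_{s<t}|y_i^{s+1}-y_i^s|\le |y_i^0-h_{-1}|+L_{t-1}. \tag{3}$$

### C. Privacy of the Broadcast

A *strategy* chooses $\alpha_i^t$ from $h_0,\dots,h_t$ and private coins. Two populations are *adjacent* if they differ only in one client's initial budget and strategy.

**Definition 2.** ($\mu$-zCDP [15]) An estimator is $\mu$-zCDP if, for all adjacent populations and all $\lambda>1$, the order-$\lambda$ Rényi divergence between the two laws of $(h_0,\dots,h_T)$ is at most $\lambda\mu$.

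The server observes the budgets, as it must in order to sample. Definition 2 protects the mean-field broadcast. It does not cover the sampled subsets or the trained model.

## IV. Travel Analysis of the Mean-Field Term

### A. A Potential for the Correction Rule

We interpolate the dynamics continuously. First $h$ moves from $h_{t-1}$ to $h_t$ with the budgets fixed. Then the budgets move linearly from $y^t$ to $y^{t+1}$ with $h$ fixed. Let $m$ be the current average and $L$ the travel so far, and define

$$D=\max\Big\{\sum_i(y_i-h)^+,\ \sum_i(h-y_i)^+\Big\}.$$

**Lemma 1.** (Potential Decrease) *For every trailing estimator, the following hold.*

1. *$D\ge N|m-h|$, and client moves do not increase $D$.*
2. *While $h$ moves, $D$ falls at an integer rate $r\ge1$ per unit distance. Moreover, $r\ge D/g$, where $g$ is the distance from $h$ to the endpoint of $[0,1]$ ahead of it. In particular, the remaining travel never exceeds the current $D$.*
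3. *$D\exp\big(2(h-\frac12)^2+2L\big)$ is nonincreasing.*

***Proof.*** The two sums differ by $N(m-h)$, and moving a client toward $h$ increases neither. This proves 1.

By symmetry, consider an upward move of $h$. Then $h<m$, so $D$ is the first sum. It falls at a rate $r$ equal to the number of clients above $h$. There is at least one such client, and each contributes at most $1-h$. This proves 2.

During this move, $\ln D$ falls at rate at least $1/(1-h)\ge4h$, while the exponent in 3 grows at rate exactly $4h$. ∎

### B. The Harmonic Law

Sort the initial budgets as $y_{(1)}\le\dots\le y_{(N)}$, and let $w_s=y_{(N+1-s)}-y_{(s)}$.

**Theorem 1.** (Maximal Travel) *Every trailing estimator with $h_{-1}=m_0$ satisfies*

$$L_T\le\sum_{s=1}^{\lfloor N/2\rfloor}\Big(\frac1{2s-1}-\frac1N\Big)w_s\le\Lambda_N. \tag{4}$$

*For the exact estimator and any initial profile, the supremum of $L_T$ over horizons and correction factors is at least $\sum_{s=1}^{\lfloor N/2\rfloor}w_s/(2s)$. Its supremum over all profiles equals $\Lambda_N$.*

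Appendix A contains the proof. The two bounds for a given profile differ by at most $\ln2$. Numerically, $\Lambda_N=\frac12\ln N+0.135\ldots+o(1)$. For the $100$ clients used in [1], the average can travel less than $2.44$ budget ranges, however long training lasts.

**Theorem 2.** (Finite Horizon) *Every trailing estimator with $h_{-1}=m_0$ satisfies*

$$|h_{t+1}-h_t|\le\tfrac14e^{-2L_t},\qquad L_T\le\tfrac12\ln(T+1). \tag{5}$$

*For $T\ge1$, the maximal travel of the exact estimator is $\frac12\ln\min\{N,T\}+O(1)$, with an absolute implied constant.*

Appendix B contains the proof. Thus a schedule of average budgets with normalized total variation $V$ requires $\Omega(e^{2V})$ clients and $\Omega(e^{2V})$ iterations. This limits any attempt to follow changing privacy requirements by adjusting rewards.

**Remark 1.** (Few Broadcasts Suffice) Suppose the server announces $m_0$, and afterwards announces the average only when it differs from the last announcement by at least $\varepsilon\le\frac14$. This estimator is trailing. By (5), its $k$-th update requires $\varepsilon\le\frac14e^{-2(k-1)\varepsilon}$. It therefore makes at most $1+\frac1{2\varepsilon}\ln\frac1{4\varepsilon}$ updates, independently of $N$ and $T$.

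### C. Attainment by Rewards

The lower bounds above prescribe each client's correction factors. The server has only one reward per iteration, and clients anticipate future rewards. Nevertheless, it can approach the same limit.

**Theorem 3.** (Travel in Equilibrium) *For all $N$, $K$ and $\delta>0$, there exist a budget range, initial budgets, weights $\varphi_i$, a horizon and positive rewards such that (1)–(2) has a mean-field equilibrium with $L_T>\Lambda_N-\delta$.*

Appendix C contains the proof. The reward oscillates with growing amplitude, and each swing persuades one more client to leave an endpoint of the range. The construction needs a long horizon and a large $\rho_L$. Together with Theorem 1, it identifies $\Lambda_N$ as the exact supremum over equilibria.

## V. Private Online Estimation of the Mean-Field Term

If clients follow a noisy average, its errors can accumulate as a random walk. We prevent this by stopping the broadcast short of the noisy estimate, which keeps it trailing.

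Fix $\mu>0$ and $\beta\in(0,1)$, and set

$$B=\lceil\log_2(T+2)\rceil,\quad C=\frac{3+\ln N}{2},\quad \sigma^2=\frac{2BC}{\mu N^2},\quad \eta=\sigma\sqrt{2B\ln\frac{2(T+1)}\beta}.$$

> **Algorithm 1: Private Trailing Estimator**
>
> Set $h_{-1}=\hat m_{-1}=y_i^{-1}=\bar y_i^{-1}=\frac12$. For $t=0,\dots,T$:
>
> 1. For each $i$, follow the polygonal path $y_i^{-1},y_i^0,\dots,y_i^t$, stopping if its length reaches $C$. Call the final point $\bar y_i^t$.
> 2. Let $2^{b(t)}$ be the largest power of two dividing $t+1$, and let $t'=t-2^{b(t)}$. With fresh $Z_t\sim\mathcal N(0,\sigma^2)$, set
> $$\hat m_t=\hat m_{t'}+\frac1N\sum_i(\bar y_i^t-\bar y_i^{t'})+Z_t .$$
> 3. Starting from $h_{t-1}$, take steps of length $1/(2N)$ toward $\hat m_t$ as long as the next step ends in $[0,1]$ and at least $\eta$ short of $\hat m_t$. Broadcast the resulting point $h_t$.

**Theorem 4.** (Privacy and Accuracy) *Algorithm 1 is $\mu$-zCDP. For every population, with probability at least $1-\beta$,*

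$$\max_{t\le T}|h_t-m_t|\le\varepsilon_*:=\frac{4B}{N}\sqrt{\frac{C\ln(2(T+1)/\beta)}{\mu}}+\frac1{2N}. \tag{6}$$

Appendix D contains the proof. Here $m_t$ is the true average of the budgets that result from the broadcasts. The algorithm needs no knowledge of utilities. The next result shows that its error is nearly optimal and that the correction rule is what makes this error possible.

**Proposition 1.** (Lower Bounds) *Let $T\ge4$. Suppose a $\mu$-zCDP estimator has maximal error at most $\varepsilon$ with probability at least $\frac12$ on every population. Then*

$$4N\varepsilon+1\ge\min\Big\{\frac N4,\sqrt{\frac{\ln(T/4)}{2\mu}}\Big\}.$$

*If budgets may change arbitrarily in place of (1), then $\ln(T/4)$ can be replaced by $(T-2)\ln2$.*

***Proof.*** Let $k=\lfloor4N\varepsilon\rfloor+1$. We may assume $k\le N/4$, so $\varepsilon<1/16$. Keep $N-k$ clients at $1$. The others stay at $0$ until a uniformly random iteration $J\in\{0,\dots,T-1\}$, jump to $h_J$, and stay there.

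When the estimator is accurate, $h_J\ge\frac12$. The average then jumps by more than $2\varepsilon$, and the broadcasts reveal $J$.

A $\mu$-zCDP mechanism is $k^2\mu$-zCDP for groups of $k$ clients [15]. Hence the mutual information between $J$ and the broadcasts is at most $k^2\mu$. Fano's inequality gives $k^2\mu\ge\frac12\ln(T/4)$.

Without (1), the $k$ clients can follow any of $2^T$ binary sequences, and the same argument applies. ∎

## VI. Equilibrium Analysis over Long Horizons

### A. Failure under the Exact Average

Write $p_0=P(1/N)$ and $\xi=P'(1/N)/(Np_0)$. We have $\tau/2\le p_0\le\tau$. Together with the concavity of $P$, this gives $\frac13<(1-1/N)^{K-1}\le\xi\le1$.

**Proposition 2.** (Long-Horizon Manipulation) *Let $R_t=1$, $\varphi_i=\frac12$, $[\rho_L,\rho_H]=[1,2]$ and $T\ge N$. For suitable initial budgets, there is a mean-field equilibrium from which one client can gain at least $\tau(T-N)/300-N$ in the $N$-client game.*

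***Proof.*** Let $d=\xi/(2+\xi)\in(\frac17,\frac13]$. Start client 1 at $1$ and the others at $1+dN/(N-1)$, so the average is $1+d$. The function

$$\rho\mapsto P\Big(\frac{\rho}{N(1+d)}\Big)\Big(\rho-\frac{\rho^2}2\Big)$$

is log-concave and has zero derivative at $1+d$. Therefore $\alpha\equiv0$ and $\phi\equiv1+d$ form a mean-field equilibrium.

Now let client 1 use $\alpha_1^t=1$ for $t<N$, and zero afterwards. From iteration $N+1$ on, all budgets equal $1+d'$, where $d'=d(1-1/N)^N\le d/2$. In each such iteration, client 1 gains $p_0(d^2-d'^2)/2\ge\tau/300$. In each of the first $N+1$ iterations, it loses at most $\frac12$. ∎

At a fixed sampling rate, the gain per iteration is thus bounded away from zero once $T$ is a large multiple of $N$.

### B. Equilibrium under the Private Estimator

Now let Algorithm 1 supply $\phi(t)$ in (1). Rewards are any fixed sequence in $[0,R_{\max}]$. The types $(\rho_i^0,\varphi_i)$ are private and independent, with public distributions of finite support.

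A client's *true utility* is (2) with the actual average in the sampling probability. Its *mean-field utility* uses the broadcast there. A profile of mixed strategies induces a law $Q$ of the broadcast sequence. We call the profile a mean-field equilibrium if each type maximizes its expected mean-field utility while treating the broadcasts as an exogenous draw from $Q$.

**Theorem 5.** (Approximate Nash Equilibrium) *A mean-field equilibrium exists. In every such equilibrium, no type can increase its expected true utility per iteration by more than*

$$2G\Big(\sqrt{2\mu}+\frac{\Delta\varepsilon_*}{\rho_L}+\beta\Big),\qquad G=R_{\max}\rho_H+\rho_H^2+1. \tag{7}$$

*For $\beta=1/N$ and $\mu=\ln^2(NT)/N$, this is $O(\log(NT)/\sqrt N)$. The constant depends only on $R_{\max}$, $\rho_L$ and $\rho_H$.*

Appendix E contains the proof. The guarantee is uniform over reward sequences, so it holds for whichever sequence the server selects in the first stage.

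## VII. Conclusion

Under the correction rule of FedPCS, the average privacy budget travels at most $\Lambda_N\approx\frac12\ln N$ budget ranges, and rewards can approach this limit in equilibrium. The same law allows the mean field to be broadcast privately and accurately, which makes the mean-field approximation valid over long horizons.

These results are theoretical. The constants in Algorithm 1 are not optimized, and its advantage over independent noise at each iteration appears only for large $T$. The exact logarithmic factors in the private estimation error remain open.

## Appendix A: Proof of Theorem 1

*Upper bound for binary profiles.* Suppose all initial budgets are $0$ or $1$, and the smaller group has $j\ge1$ members. Put

$$u=|h-\tfrac12|,\qquad v=\tfrac12+u,\qquad \ell=D/v .$$

Initially $u=\frac12-j/N$ and $\ell=j$. Call a move of $h$ *outward* if it increases $u$, and *inward* if it decreases $u$.

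Client moves do not increase $\ell$. Neither do inward moves, since Lemma 1 gives $r\ge D/v=\ell$ during them.

During an outward move, Lemma 1 gives $r\ge \ell v/(1-v)$. Thus $v\le r/(r+\ell)$. Also $r\ge\lceil\ell\rceil$, because $r$ is an integer and $v\ge\frac12$. Since $d\ell/du=-(r+\ell)/v$, we obtain

$$du=\frac{v}{r+\ell}|d\ell|\le\frac{r}{(r+\ell)^2}|d\ell|\le\frac{\lceil\ell\rceil}{(\lceil\ell\rceil+\ell)^2}|d\ell|.$$

The last step uses that $r/(r+\ell)^2$ decreases in $r$ for $r\ge\ell$.

Stop when $\ell$ first reaches $1$, or at the end if it never does. Let $u_*$ be the value of $u$ at that moment. The outward travel so far is

$$L_{\rm out}\le\sum_{s=2}^j\int_{s-1}^s\frac{s\,d\ell}{(s+\ell)^2}=\sum_{s=2}^j\frac1{2(2s-1)}.$$

The total travel so far is $2L_{\rm out}+(\frac12-j/N)-u_*$. By Lemma 1, any remaining travel is at most $D=\frac12+u_*$. Hence

$$L_T\le\sum_{s=1}^j\Big(\frac1{2s-1}-\frac1N\Big). \tag{8}$$

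*Upper bound for general profiles.* Write $h_t=(1-\gamma_t)h_{t-1}+\gamma_tm_t$ with $\gamma_t\in[0,1]$. Freeze the realized values of all $\gamma_t$ and $\alpha_i^t$. Each $h_t$ is then linear in $y^0$, so $L_T$ is a seminorm of $y^0$ that vanishes on constant vectors.

Up to a constant vector, $y^0$ is the sum over $k=1,\dots,N-1$ of $y_{(k+1)}-y_{(k)}$ times the indicator of the top $N-k$ clients. Apply (8) to each indicator, with $j=\min\{k,N-k\}$. The $s$-th summand appears exactly when $s\le k\le N-s$, and the corresponding gaps add up to $w_s$. This proves (4).

*Lower bounds.* Let a nonempty set $S$ of *anchors* keep their initial budgets, with average $z_S$, while all other clients use $\alpha=0$. Under the exact estimator,

$$m_{t+1}-z_S=(1-|S|/N)(m_t-z_S). \tag{9}$$

By releasing anchors one at a time and waiting between releases, the average passes arbitrarily close to each successive $z_S$.

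Begin with all clients as anchors. Release the median first if $N$ is odd, and then release the pairs $\{y_{(s)},y_{(N+1-s)}\}$ from the middle outward.

Consider pair $s\ge2$, and let $z$ be the anchor average after its upper member is released. The two releases change $z_S$ in absolute value by

$$\frac{|y_{(N+1-s)}-z|}{2s}\qquad\text{and}\qquad\frac{|z-y_{(s)}|}{2s-2}.$$

Their sum is at least $w_s/(2s)$. Releasing one member of the last pair contributes $w_1/2$. This proves the lower bound for each profile.

Finally, start odd-numbered clients at $0$ and even-numbered clients at $1$. Release clients $1,\dots,N-1$ in order, and let $z_p$ be the anchor average after $p$ releases. Going from $k$ anchors to $k-1$ changes this average by $1/(2k)$ if $k$ is odd, and by $1/(2k-2)$ if $k$ is even. Summing over $k=2,\dots,N$ gives

$$\sum_{p=1}^{N-1}|z_p-z_{p-1}|=\Lambda_N. \tag{10}$$

This completes the proof. ∎

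## Appendix B: Proof of Theorem 2

Since $(y-m_0)^+\le y(1-m_0)$ on $[0,1]$, the initial potential is at most $Nm_0(1-m_0)$. With $u=|m_0-\frac12|$, we have $(\frac14-u^2)e^{2u^2}\le\frac14$. Lemma 1 therefore gives $D\le\frac N4e^{-2L}$ throughout, and

$$|h_{t+1}-h_t|\le|m_{t+1}-h_t|\le\tfrac14e^{-2L_t}.$$

For $a_t=e^{2L_t}\ge1$, this implies $a_{t+1}\le a_te^{1/(2a_t)}\le a_t+1$. Since $a_0=1$, (5) follows. Together with Theorem 1, it gives the claimed upper bound.

For the lower bound, set $q=\lceil5N/T\rceil$ and $n=\lfloor\sqrt{N/(2q)}\rfloor$. Then $N/q\ge\min\{N,T\}/10$. We may assume $n\ge3$, since otherwise $\min\{N,T\}$ is bounded.

Place $qn^2$ anchors at each endpoint. For $s=n,n-1,\dots,2$, run two phases:

- In the first, keep $qs^2$ anchors at each endpoint. Their average is $\frac12$.
- In the second, keep $q(s-1)^2$ anchors at $0$ and $qs^2$ at $1$. Their average is $s^2/(s^2+(s-1)^2)\ge\frac12+\frac1{2s}$.

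Each phase lasts $\lceil2N\ln s/(qs^2)\rceil$ iterations. By (9), it ends with $m_t$ within $s^{-2}$ of the anchor average.

Since $\sum_{s\ge2}s^{-2}\ln s<1$ and $2n\le N/q$, the total duration is at most $4N/q+2n\le T$. The travel is at least

$$\sum_{s=3}^n\Big(\frac1s-\frac4{(s-1)^2}\Big)\ge\ln n-O(1)\ge\tfrac12\ln\min\{N,T\}-O(1).\qquad∎$$

## Appendix C: Proof of Theorem 3

We first construct an equilibrium for linear utilities and then transfer it to (2).

*Step 1: A linear game.* Use the alternating initial profile and the values $z_p$ from (10). Note that $z_p\in[\frac13,\frac23]$ for $p\le N-2$. Fix $0<\zeta<\min\{1/(8N),\delta/(2N)\}$.

Divide iterations $1,\dots,T$ into phases $p=1,\dots,N-1$ of lengths $2n_p$. Choose these lengths backward so that

$$(1-1/N)^{n_p-2}\le\zeta,\qquad n_p>4^{N+1}\sum_{q>p}2n_q. \tag{11}$$

Let $\chi_p=(-1)^{p+1}$ and $\theta_i=\chi_i4^i$. Set $r_t=2\chi_p4^p$ in the first iteration of phase $p$, and $r_t=12\chi_p4^p$ in its other iterations. Client $i$ maximizes

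$$\sum_{t=1}^Tc_{i,t}\,y_i^t,\qquad c_{i,t}=r_t-\theta_i .$$

Direct substitution gives three properties.

- **(a)** $1\le|c_{i,t}|\le4^{N+1}$.
- **(b)** In phase $p$, the sign of $c_{i,t}$ is $\chi_p$ if $i\le p$, and $-\chi_i$ if $i>p$.
- **(c)** If phase $p\le N-2$ ends at iteration $E$ and $i\le p+1$, then $|c_{i,E}|>|c_{i,E+1}|$. Indeed, the difference is $4^{p+1}-2\chi_p\theta_i>0$.

*Step 2: The myopic path.* Let each client choose $y_i^t=\max\{y_i^{t-1},m_{t-1}\}$ when $c_{i,t}>0$, and the minimum otherwise. By (b), clients $i>p$ stay at their endpoints during phase $p$.

We claim that after the first iteration of phase $p$, all clients $i\le p$ satisfy $y_i^t=m_{t-1}$, and the average moves monotonically toward $z_p$ in direction $\chi_p$. By (9) and (11), it is then within $\zeta$ of $z_p$ from one iteration before the midpoint to the end of the phase.

The claim is immediate for $p=1$. For the induction, suppose that a downward phase has midpoint $M$ and ends at $E$. The upward case is symmetric. At iteration $E+1$, the previously released clients stay at $m_{E-1}\ge m_E$, and the next client jumps from $0$ to $m_E\ge\frac14$. Therefore

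$$m_{E+1}\ge m_E+\frac1{4N}>m_{M-1}. \tag{12}$$

All released clients now lie below the average, so they follow it upward. This proves the claim. By (10), the travel is at least $\Lambda_N-2N\zeta>\Lambda_N-\delta$.

*Step 3: The myopic trajectory is the unique best response.* Fix the path $m$ and a client $i$. Let $y_*$ be its myopic trajectory, and let $y$ be an optimal trajectory.

Call iteration $t$ *forced* if every partial sum $\sum_{s=t}^kc_{i,s}$ has the sign of $c_{i,t}$. With later correction factors fixed, the payoff is affine in $y^t$. By summation by parts, its slope is a convex combination of these partial sums. Hence $y$ takes the myopic step at every forced iteration.

By (a), (b) and (11), the following iterations are forced: the first half of each phase, all of the last phase, and all of each phase $p\le i-2$.

It remains to treat the second half of a phase $p$ with $i-1\le p\le N-2$. By symmetry, let this phase be downward, with midpoint $M$ and end $E$. Assume inductively that $y=y_*$ through $M$. Feasibility gives

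$$y_*^t\le y^t\le m_{M-1}\qquad(M\le t\le E).$$

Iterations $E+1$ and $E+2$ are forced. Thus $y^{E+1}=\max\{y^E,m_E\}$, which implies

$$0\le y^{E+1}-y_*^{E+1}\le y^E-y_*^E .$$

By (12), we also have $y^{E+2}=m_{E+1}=y_*^{E+2}$. Replacing $y$ by $y_*$ on iterations $M+1,\dots,E+1$ is therefore feasible. It changes the payoff by

$$\sum_{t=M+1}^E|c_{i,t}|(y^t-y_*^t)-|c_{i,E+1}|(y^{E+1}-y_*^{E+1}).$$

By (c), this is positive unless the two trajectories agree. Hence $y=y_*$.

The feasible trajectories form a finite union of compact polytopes, obtained by fixing the sign of each $y^t-m_t$. A unique maximizer of a linear function on such a set is sharp. Thus there is $c_*>0$ such that every feasible $y$ loses at least $c_*\|y-y_*\|_1$.

*Step 4: Transfer to the original utility.* Take $\Delta=1$ and $R_0=1$. Choose $\kappa>0$ so that all $\kappa|\theta_i|$ and $\kappa|r_t|$ are below $\frac12$. With $p_0$ and $\xi$ as in Section VI-A, set

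$$\varphi_i=\tfrac12+\kappa\theta_i,\qquad R_t=\rho_L\,\frac{2+\xi}{1+\xi}\big(\tfrac12+\kappa r_t\big)\quad(t\ge1).$$

As $\rho_L\to\infty$, uniformly in $y\in[0,1]$,

$$\frac1{\rho_L}\frac{\partial}{\partial y}\Big[P\Big(\frac{\rho_L+y}{N(\rho_L+m_t)}\Big)\big(R_t(\rho_L+y)-\varphi_i(\rho_L+y)^2\big)\Big]\to p_0(2+\xi)\kappa\,c_{i,t}.$$

For large $\rho_L$, a deviation from $y_*$ to $y$ therefore loses at least $c'\rho_L\|y-y_*\|_1$ before correction costs. Here $c'>0$ does not depend on $\rho_L$.

The cheapest factors realizing $y$ are $\alpha^t=(y^{t+1}-m_t)/(y^t-m_t)$, with $\alpha^t=0$ when $y^t=m_t$ or $t=T$. Each correction-cost term is nonnegative, and it is either Lipschitz near $y_*$ or zero at $y_*$. Each is also at most $1$. Hence the deviation saves at most $C'\|y-y_*\|_1$ in correction costs, with $C'$ independent of $\rho_L\ge1$.

For sufficiently large $\rho_L$, every myopic trajectory is thus an exact best response in (2). Their average is $m$, so they form a mean-field equilibrium. ∎

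## Appendix D: Proof of Theorem 4

*Privacy.* By joint quasi-convexity of Rényi divergence, we may fix the clients' coins. The broadcasts are functions of the outputs $W_t=\hat m_t-\hat m_{t'}$, so it suffices to analyze these.

For each of the at most $B$ values of $b$, the intervals $(t',t]$ with $b(t)=b$ are disjoint. A stopped path lies in $[0,1]$ and has length at most $C$. Hence, along every output sequence,

$$\sum_t(\bar y_i^t-\bar y_i^{t'})^2\le BC .$$

Consider two adjacent populations. Given the same past outputs, all unchanged clients have the same budgets. The conditional means of $W_t$ therefore differ by amounts $\delta_t$, determined by the past, with

$$\sum_t\delta_t^2\le\frac{4BC}{N^2}=2\mu\sigma^2 .$$

Under the second population, the $\lambda$-th power of the likelihood ratio is

$$\exp\Big(\sum_t\Big[\frac{\lambda\delta_tZ_t}{\sigma^2}-\frac{\lambda^2\delta_t^2}{2\sigma^2}\Big]\Big)\cdot\exp\Big(\frac{\lambda(\lambda-1)}{2\sigma^2}\sum_t\delta_t^2\Big).$$

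The first factor has mean one, by successive conditioning. The second is at most $e^{\lambda(\lambda-1)\mu}$. This proves $\mu$-zCDP.

*Accuracy.* The difference $\hat m_t-\frac1N\sum_i\bar y_i^t$ is a fixed sum of at most $B$ noise variables. By the Gaussian tail bound, all $T+1$ such sums are at most $\eta$ in absolute value with probability at least $1-\beta$. On this event, we show by induction that the estimator is trailing.

Suppose it is trailing through iteration $t-1$. Since $h_{-1}=\frac12$, Lemma 1 gives $D\le\frac N2e^{-2L}$. If the travel reaches $\frac12\ln N$, then $D\le\frac12$, so at most $\frac12$ further travel is possible. Hence $L_{t-1}\le\frac12(1+\ln N)$.

By (3), the path $y_i^{-1},\dots,y_i^t$ has length at most $1+L_{t-1}\le C$. No path has been shortened, so $|\hat m_t-m_t|\le\eta$.

Any step of the estimator ends at least $\eta$ short of $\hat m_t$, so it cannot pass $m_t$. This completes the induction. The stopping rule also gives $|h_t-\hat m_t|\le\eta+1/(2N)$. Therefore $|h_t-m_t|\le2\eta+1/(2N)=\varepsilon_*$. ∎

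## Appendix E: Proof of Theorem 5

*Existence.* Broadcasts lie on a finite grid, so the pure strategies form a finite-dimensional compact cube.

Fix the outputs $(W_t)$ of Appendix D. They determine the broadcasts, and the stopped paths then depend continuously on the strategies. The joint density of $(W_t)$ is therefore pointwise continuous in the pure profile. By Scheffé's lemma, the broadcast law is continuous in that profile. It follows that $Q$ is continuous in the mixed profile under weak convergence.

Mean-field utility is continuous in $Q$ and in the client's own pure strategy. The mixed best-response correspondence thus has a closed graph and nonempty convex values. Such a correspondence on a nonempty compact convex subset of a locally convex Hausdorff space has a fixed point [16], which is the required equilibrium.

*Deviations.* Fix a client, a type and a pure strategy. Let $Q'$ be the resulting broadcast law when the other clients play their equilibrium strategies.

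The law $Q$ is a mixture of laws of this form. By Theorem 4, any two of them have Kullback–Leibler divergence at most $\mu$. Pinsker's inequality and convexity give $\mathrm{TV}(Q',Q)\le\sqrt{\mu/2}$. Mean-field utility per iteration lies in $[-G,G]$, so its expectations under $Q'$ and $Q$ differ by at most $G\sqrt{2\mu}$.

Concavity gives $zP'(z)\le P(z)\le1$ wherever the derivative exists. Hence $P(\rho/(N\phi))$ is $1/\rho_L$-Lipschitz in $\phi$. The accuracy guarantee (6) also holds under deviations. Expected true and mean-field utilities per iteration therefore differ by at most $G(\Delta\varepsilon_*/\rho_L+\beta)$.

Thus, for every strategy, its true value and its mean-field value under $Q$ differ by at most half of (7). The equilibrium strategy maximizes the latter, which proves (7). Substituting the stated $\mu$ and $\beta$ into (6) gives the final estimate. ∎
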